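# The solutions reachable by affine scaling in multiobjective linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which solutions of a multiobjective linear program are limits of the affine scaling algorithm with min-max direction. We assume that the feasible set is bounded, has interior points, and is not entirely weakly efficient. Every limit gives a Karush-Kuhn-Tucker point of an auxiliary concave minimization problem, and a strictly complementary such point suffices for being a limit. This yields an exact criterion for almost all units of measurement of the objectives, and another when the units may be chosen freely. Some efficient vertices are missed for all starting points and all units. When the number of objectives is part of the input, deciding whether an efficient vertex can be reached is NP-hard for fixed units and ∃ℝ-complete for free units.

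**Keywords:** multiobjective linear programming; affine scaling algorithm; analytic center; computational complexity.

**Mathematics Subject Classification (MSC):** 90C29, 90C51, 90C60.

## 1 Introduction

A method that returns one efficient solution serves a decision maker to the extent that it can be steered. Menezes and Maculan [12] propose such a method for biobjective linear programming. It takes the unit step of Dikin [7] along a min-max direction (see Fliege & Svaiter [9]), and it can be steered through the starting point and the units of the objectives. They study whether the limit is efficient. We ask the converse: which efficient solutions are limits?

For one objective, limits are described in Adler & Monteiro [2], for continuous trajectories, and in Tsuchiya & Muramatsu [18], for steps of at most two thirds of the way to the boundary. They lie in the relative interior of the optimal face, and the dual estimates tend to an analytic center. Dikin & Roos [8] treat unit steps for homogeneous problems. For several objectives, Arbel [3] steers affine scaling by interaction with the decision maker. In economics, Champsaur [4] and Cornet [6] prove that certain planning procedures can be steered to every individually rational Pareto optimum. We know of no earlier description of the limits of multiobjective affine scaling.

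Under hypotheses (H1)–(H3) below, and without nondegeneracy, we obtain a necessary condition and a sufficient condition for a point to be a limit. They agree for almost all units, and they give an exact criterion for free units. For two objectives the answer is explicit. Suppose that a nondegenerate vertex is the unique minimizer of the first objective and does not minimize the second. It can be reached if the mean ratio of its second to its first reduced costs exceeds 1, and it cannot if this mean is below 1. For arbitrarily many objectives the question is NP-hard, and with free units it is complete for the existential theory of the reals (∃ℝ), even over a simplex.

Section 2 states the problem and the hypotheses. Section 3 describes the limits, and section 4 treats complexity. Examples are in section 5, and section 6 concludes.

## 2 The problem

Consider

$$(P)\qquad \text{minimize } Cx\quad\text{subject to } Ax=b,\ x\ge0,$$

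where $A\in\mathbb R^{m\times n}$ has rank $m$ and $C\in\mathbb R^{p\times n}$ has rows $C_i$. Let $X$ be the feasible set and $X^0=\{x\in X:x>0\}$. Quotients and inequalities of vectors are componentwise, $e$ is the vector of ones, and $R(A^T)$ is the row space of $A$.

A point $x^*\in X$ is *efficient* if no $x\in X$ has $Cx\le Cx^*$ and $Cx\ne Cx^*$. It is *weakly efficient* if no $x\in X$ has $Cx<Cx^*$. We assume throughout:

(H1) $X$ is bounded;

(H2) $X^0$ is nonempty;

(H3) some feasible point is not weakly efficient.

A choice of *units* is a vector $w>0$ in $\mathbb R^p$, and it replaces $C_i$ by $C_i/w_i$. This does not change the efficient solutions. By (H3), the polyhedron

$$D=\{d\in\mathbb R^n: Ad=0,\ Cd\ge w\}$$

is nonempty. We take $w=e$ unless the units are mentioned.

For $x^*\in X$, write $N=\{j:x_j^*=0\}$ and $q=|N|$, and let $B$ be the complement of $N$. If $\delta_N>0$, let $s=s(\delta)$ be the vector with $s_N=e/\delta_N$ and $s_B=0$.

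**Definition 2.1** *A certificate of $x^*\in X\setminus X^0$ is a Karush-Kuhn-Tucker pair $(\delta,\lambda)$ of*

$$\text{minimize }\sum_{j\in N}\log d_j\quad\text{subject to } d\in D,\ d_N>0.$$

*That is, $\delta\in D$, $\delta_N>0$, $\lambda\ge0$, $\lambda^T(C\delta-w)=0$ and $s(\delta)-C^T\lambda\in R(A^T)$. The certificate is strict if $\lambda+C\delta-w>0$.*

This problem minimizes a concave function, so there may be no certificate, or several. A certificate satisfies

$$s^Td=\lambda^TCd\quad\text{whenever }Ad=0.\tag{1}$$

Hence $w^T\lambda=q$, and $\lambda^TC(x-x^*)=s^Tx$ on $X$. So $x^*$ lies in the relative interior of the optimal face of $\lambda^TCx$, and is weakly efficient. By linear programming duality, a vector $\delta\in D$ with $\delta_N>0$ belongs to a certificate if and only if

$$\sum_{j\in N}d_j/\delta_j\ge q\quad\text{for all }d\in D.\tag{2}$$

We need two known facts.

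**Proposition 2.2** *Fix a consistent system of linear equations in $d$. As $x>0$ varies, the solution that minimizes $\|d/x\|$ stays in a bounded set.*

**Proof** This goes back to Dikin; see Vanderbei & Lagarias [19] and Stewart [15].

**Proposition 2.3** *Fix a consistent system of linear equations and inequalities. The distance from any point to its solution set is at most a constant times the largest violation at that point.*

**Proof** Hoffman [10].

## 3 The algorithm and its limits

For $p=2$, the following is Algorithm 3.8 of [12] with zero tolerance.

**Algorithm 3.1** *Min-max affine scaling.*

> Data: $x^0\in X^0$. Set $k:=0$.
>
> REPEAT
>
> $X_k:=\operatorname{diag}(x^k)$, and $P_k:=$ the orthogonal projection onto the null space of $AX_k$.
>
> $\bar v:=$ the point of least norm in the convex hull of the vectors $P_kX_kC_i^T$.
>
> $x^{k+1}:=x^k-X_k\bar v/\|\bar v\|$, and $k:=k+1$.
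>
> UNTIL some coordinate of $x^k$ is zero.

**Definition 3.2** *A point is reachable if it is the limit of $(x^k)$ for some $x^0\in X^0$. The limit of a finite sequence is its last term.*

We begin by rewriting the step.

**Lemma 3.3** *For $x>0$, let $d(x)$ minimize $\|d/x\|$ over $D$. This map is continuous, and $\|d(x)\|\le M$ for some constant $M$. In Algorithm 3.1, $\bar v\ne0$. With $\gamma_k=\|\bar v\|$, $u^k=\bar v/\gamma_k$ and $d^k=d(x^k)$, we have*

$$x^{k+1}=x^k-\gamma_kd^k,\qquad u^k=\gamma_kd^k/x^k,\qquad \gamma_k(u^k)^T(d/x^k)\ge1\ \text{ for all }d\in D.\tag{3}$$

**Proof** The vector $d(x)$ also minimizes $\|d/x\|$ subject to $Ad=0$ and its active constraints written as equations. There are finitely many such systems, so Proposition 2.2 gives $M$. Boundedness and uniqueness of the minimizer give continuity.

Put $g_i=P_kX_kC_i^T$. For $d\in D$ we have $g_i^T(d/x^k)=C_id\ge1$, so $\bar v^T(d/x^k)\ge1$. Thus $\bar v\ne0$ and $\|d/x^k\|\ge1/\gamma_k$. Since $g_i^T\bar v\ge\|\bar v\|^2$ for all $i$, the vector $X_k\bar v/\gamma_k^2$ belongs to $D$. It attains the bound, so it is $d^k$. ∎

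In particular, $x_j^{k+1}=(1-u_j^k)x_j^k$ with $\|u^k\|=1$. The next argument is that of Tseng & Luo [16] for one objective.

**Lemma 3.4** *The sequence $(x^k)$ has a limit $x^*\in X\setminus X^0$. The sums $r_k=\sum_{l\ge k}\gamma_l$ are finite. If $r_k>0$, then $z^k=(x^k-x^*)/r_k$ lies in $D$ and $\|z^k\|\le M$. If the sequence is infinite, no $d\in D$ has $d_N=0$.*

**Proof** We have $C_1(x^k-x^{k+1})\ge\gamma_k$, so $r_0<\infty$ by (H1). Since $\|x^{k+1}-x^k\|\le M\gamma_k$, the limit exists, and $z^k$ is an average of the $d^l$ with $l\ge k$. If the sequence is infinite and $d\in D$ has $d_N=0$, then $1/\gamma_k\le\|d/x^k\|$ is bounded, contradicting $\gamma_k\to0$. In particular, $N$ is nonempty. ∎

We will use the local Karmarkar potential of Tsuchiya [17] and Tsuchiya & Muramatsu [18]. The following inequality controls it for unit steps; compare the analysis in [8].

**Lemma 3.5** *Let $q\ge3$ and $u\in\mathbb R^q$, with $\|u\|\le1$ and $\sigma=e^Tu>1$. Then*

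$$\prod_j(1-u_j)\ge(1-1/\sigma)^q,$$

*with equality only for $u=e/\sqrt q$.*

**Proof** If $\sigma=\sqrt q$, then $u=e/\sqrt q$. So fix $\sigma\in(1,\sqrt q)$ and minimize the product. All its factors are positive and its logarithm is strictly concave, so a minimizer has $\|u\|=1$.

Take three coordinates of the minimizer, and let $\pi$ be the monic cubic having them as roots. If the two smaller ones differ, then $\pi-\varepsilon$ has three real roots for small $\varepsilon>0$. These have the same sum and sum of squares, and give a smaller product, which is impossible. Hence, up to order, $u=(\alpha,\beta,\dots,\beta)$, where $\ell=q-1$, $\alpha^2+\ell\beta^2=1$ and $0<\beta<\alpha$.

Regard

$$f=\log(1-\alpha)+\ell\log(1-\beta)-q\log(1-1/\sigma)$$

as a function of $\beta\in(0,1/\sqrt q]$. It vanishes at the right endpoint, and

$$f'=\frac{\ell(\alpha-\beta)}{\alpha}\left[\frac{\alpha+\beta-1}{(1-\alpha)(1-\beta)}-\frac q{\sigma(\sigma-1)}\right].$$

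It suffices to show that the bracket is negative. Put $\tau=\beta/(1+\alpha)$ and $t=\ell\tau$. Then

$$1-\alpha=\beta t,\qquad \alpha+\beta-1=\beta(1-t),\qquad \sigma-1=\ell\beta(1-\tau),\qquad \beta=\frac{2\tau}{1+\ell\tau^2}.$$

The case $t\ge1$ is immediate. For $t<1$, use $\beta/(1-\beta)\le2\tau/(1-\tau)^2$. The bracket is then negative provided that $2(1-t)\sigma<q(1-\tau)$. Since $\sigma\le1+2t$ and $q(1-\tau)\ge3(1-t/2)$, this follows from $4t^2-\frac72t+1>0$. ∎

**Theorem 3.6** *Under (H1)–(H3), every reachable point has a certificate.*

**Proof** We verify (2). If the algorithm stops, its last vector $u^k$ is a coordinate vector. Then $q=1$, and (3) gives (2) with $\delta=d^k$.

Assume now that the sequence is infinite. The constants in $O(\cdot)$ do not depend on $k$. Put

$$\rho_k=\gamma_k/r_k\in(0,1),\qquad \sigma_k=e^Tu_N^k,\qquad g^k=(x^k-x^*)/x^k.$$

The vectors $g^k$ are bounded, $g^k_N=e$, and $u_B^k=O(\gamma_k)$. Taking $d=z^k$ in (3) gives

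$$1<1/\rho_k\le(u^k)^Tg^k=\sigma_k+O(\gamma_k).\tag{4}$$

By Lemma 3.4, the polyhedron $Q=\{d_N:d\in D\}$ contains the positive vectors $z_N^k$ and does not contain $0$.

*Case $q=1$.* The closed interval $Q$ has a positive least element, which satisfies (2).

*Case $q\ge3$.* Put $\Pi_k=\prod_{j\in N}z_j^k\le M^q$. Then

$$\frac{\Pi_{k+1}}{\Pi_k}=\frac{\prod_{j\in N}(1-u_j^k)}{(1-\rho_k)^q}.$$

Suppose that $u_j^k=\sqrt{1-t^2}$ for some $j\in N$ and some small $t>0$. Then $1-u_j^k\ge t^2/2$, and the other factors are at least $1-t$. Also, (4) gives $1-\rho_k\le1/\rho_k-1\le t\|g^k\|$. As $q\ge3$, there is $\theta\in(0,1)$ such that $\Pi_{k+1}\ge2\Pi_k$ whenever $\max_{j\in N}u_j^k>\theta$.

At the other iterations, $u_N^k$ lies in the compact set $U=\{u\in\mathbb R^q:\|u\|\le1,\ u\le\theta e\}$. Define on $U$ the continuous function

$$\psi(u)=\frac{(1-1/\max\{e^Tu,1\})^q}{\prod_j(1-u_j)}.$$

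By Lemma 3.5, $\psi\le1$, with equality only at $e/\sqrt q$. By (4), $\Pi_k/\Pi_{k+1}\le\psi(u^k_N)+O(\gamma_k)$, so

$$\log\Pi_{k+1}-\log\Pi_k\ge1-\psi(u_N^k)-O(\gamma_k).$$

Now $\Pi_k$ is bounded above and $\sum\gamma_k<\infty$. Therefore the first kind of iteration occurs finitely often, $u_N^k\to e/\sqrt q$, and $\Pi_k$ is bounded away from zero.

It follows that, for $j\in N$ and large $k$, both $z_j^k$ and $d_j^k=u_j^kz_j^k/\rho_k$ are bounded away from zero. Let $\delta$ be a cluster point of $(d^k)$, so that $\delta\in D$ and $\delta_N>0$. The coefficient of $d_j$ in the inequality of (3) is $\gamma_ku_j^k/x_j^k$. It tends to zero for $j\in B$, and equals $(u_j^k)^2/d_j^k$ for $j\in N$. Passing to the limit gives (2).

*Case $q=2$.* Let $N=\{1,2\}$. For $\theta>0$, let $\hat d(\theta)$ minimize $\|(d_1/\theta,d_2)\|$ over $Q$, with minimum $\nu(\theta)>0$. Put $\hat u(\theta)=(\hat d_1/\theta,\hat d_2)/\nu$. This unit vector is continuous in $\theta$, and

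$$\hat u_1d_1/\theta+\hat u_2d_2\ge\nu\quad\text{on }Q.$$

Suppose that $\hat u_1=\hat u_2$ for some $\theta$. The common value is $1/\sqrt2$, because $Q$ contains a positive vector. The last inequality is then (2), with $\delta_N=\hat d(\theta)$.

Otherwise we may assume, by symmetry, that $\hat u_1>\hat u_2$ for all $\theta$. We derive a contradiction. Put $\theta_k=x_1^k/x_2^k$.

Letting $x_B\to\infty$ in $d(x)$ shows that $\hat d=\hat d(\theta_k)$ is the $N$-part of a vector of $D$ of norm at most $M$. Comparing this vector with $d^k$, and using that $\hat d$ is a point of least norm in $Q$, we get

$$\|(d_N^k-\hat d)/x_N^k\|^2\le\|d_N^k/x_N^k\|^2-\|\hat d/x_N^k\|^2=O(1).$$

Hence $u_N^k=\hat u(\theta_k)+O(\gamma_k)$. For large $k$, this gives $1-u_2^k\in[1/4,2]$ and, by (4), $\hat u_1(\theta_k)\ge1/3$. Since $\theta_{k+1}/\theta_k=1-(u_1^k-u_2^k)/(1-u_2^k)$,

$$\log\theta_{k+1}\le\log\theta_k-\tfrac12(\hat u_1-\hat u_2)(\theta_k)+O(\gamma_k).$$

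So $\theta_k$ converges, and its limit cannot be positive.

Thus $z_1^k=\theta_kz_2^k\to0$, and $Q$ contains a point $(0,a)$. Choose it with $|a|$ minimal; then $a\ne0$. We have $\nu(\theta_k)\le|a|$, so $\hat d_1(\theta_k)\to0$ and $\liminf|\hat d_2(\theta_k)|\ge|a|$. Hence $|\hat u_2(\theta_k)|\to1$, contradicting $\hat u_1(\theta_k)\ge1/3$. ∎

For the converse, fix a strict certificate $(\delta,\lambda)$ of $x^*$, and put

$$I=\{i:\lambda_i>0\},\qquad L=\{d:Ad=0,\ C_Id=0\},\qquad L_0=\{d\in L:d_N=0\}.$$

Let $L_1$ be the orthogonal complement of $L_0$ in $L$. The map $\xi\mapsto\xi_N$ is injective on $L_1$, and $s^T\xi=0$ there by (1). So $L_1=\{0\}$ if $q=1$. For small $\varepsilon>0$, the points

$$x=x^*+\eta+r(\delta+\xi),\qquad 0<r\le\varepsilon^2,\quad \xi\in L_1,\quad \eta\in L_0,\quad \|\xi\|,\|\eta\|\le\varepsilon,\tag{5}$$

lie in $X^0$. Put $\kappa=(\sqrt q-2)/(\sqrt q-1)$ for $q\ge2$, and $\kappa=0$ for $q=1$. Then $|\kappa|<1$, except that $\kappa=-\sqrt2$ when $q=2$.

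**Lemma 3.7** *For small $\varepsilon$, one iteration from the point (5) leads to $x^*+\eta^++r^+(\delta+\xi^+)$, where $\xi^+\in L_1$, $\eta^+\in L_0$ and*

$$r^+=(1-\rho)r\ge0,\qquad \rho=q^{-1/2}+O(\varepsilon),\qquad \xi^+=\kappa\xi+O(\varepsilon^2),\qquad \eta^+=\eta+O(r).$$

*These are continuous functions of $(r,\xi,\eta)$. The constants depend only on the problem, $x^*$ and the certificate.*

**Proof** Put $a=\xi_N/\delta_N$. For $d\in D$, put $y=(d_N-\delta_N)/\delta_N$ and $\beta=e^Ty$. By (1), $e^Ta=0$ and $\beta=\lambda^T(Cd-e)\ge0$. From now on $d=d(x)$. It minimizes over $D$ the function

$$F(d)=r^2\|d/x\|^2=\sum_{j\in N}\frac{(1+y_j)^2}{(1+a_j)^2}+r^2\|d_B/x_B\|^2.$$

Comparison with $\delta$ gives

$$(1-O(\varepsilon))(q+2\beta+\|y\|^2)\le F(d)\le q+O(\varepsilon).$$

Hence $\beta+\|y\|^2=O(\varepsilon)$ and $F(d)=q+O(\varepsilon)$.

By Proposition 2.3, there is $d'\in D$ with $C_Id'=e$ and $\|d'-d\|=O(\beta)$. Between $d$ and $d'$ we have $\nabla F=2s+O(\sqrt\varepsilon)$, so

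$$0\le F(d')-F(d)=-2\beta+O(\sqrt\varepsilon\,\beta).$$

Thus $\beta=0$. So $d=\delta+\zeta+\omega$ with $\zeta\in L_1$, $\omega\in L_0$ and $\omega=O(1)$.

By strictness, $\delta+2\xi\in D$. Put $t=y-2a$, so that $e^Tt=0$. Since $(1+2a_j)/(1+a_j)^2=1+O(\varepsilon^2)$,

$$0\ge F(d)-F(\delta+2\xi)\ge\sum_{j\in N}\frac{2(1+2a_j)t_j+t_j^2}{(1+a_j)^2}-O(r^2)\ge\tfrac12\|t\|^2-O(\varepsilon^2)\|t\|-O(\varepsilon^4).$$

Hence $t=O(\varepsilon^2)$, that is, $\zeta=2\xi+O(\varepsilon^2)$.

The next point is $x-\rho rd$, with $\rho=F(d)^{-1/2}$. This gives $r^+=(1-\rho)r$ and $\eta^+=\eta-\rho r\omega$. For $q\ge2$ it also gives $\xi^+=(\xi-\rho\zeta)/(1-\rho)=\kappa\xi+O(\varepsilon^2)$. For $q=1$ we have $\xi^+=0$, and $F(d)\ge1$ gives $r^+\ge0$. Continuity follows from Lemma 3.3. ∎

**Theorem 3.8** *Under (H1)–(H3), every point $x^*$ with a strict certificate is reachable. If, in addition, $x^*$ is a vertex, $q\ge3$ and $|I|=1$, then it is the limit for a nonempty open subset of starting points in $X^0$.*

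**Proof** We use the Lyapunov-Perron method. Write $\pi=(r,\xi,\eta)$, and write Lemma 3.7 as

$$r^+=\Phi_1(\pi),\qquad \xi^+=\kappa\xi+\Phi_2(\pi),\qquad \eta^+=\eta+\Phi_3(\pi).$$

For $q=1$, extend these functions continuously by zero at $r=0$. Put $\theta=1-1/(2\sqrt q)$. Put $\theta_0=1/4$ if $q\ge2$, and $\theta_0=0$ if $q=1$. For small $\varepsilon$ we have $\theta_0r\le\Phi_1(\pi)\le\theta r$.

Let $\Omega$ be the set of sequences $(\pi_k)_{k\ge0}$ with $\xi_k\in L_1$, $\eta_k\in L_0$ and

$$r_0=\varepsilon^2,\qquad \varepsilon^2\theta_0^k\le r_k\le\varepsilon^2\theta^k,\qquad \|\xi_k\|\le\varepsilon,\qquad \|\eta_k\|\le\varepsilon\theta^k.$$

This set is convex, and compact in the product topology. Map $(\pi_k)$ to $(\pi_k')$ by

$$r_0'=\varepsilon^2,\qquad r'_{k+1}=\Phi_1(\pi_k),\qquad \eta_k'=-\sum_{l\ge k}\Phi_3(\pi_l),$$

and by

$$\xi_0'=0,\quad \xi'_{k+1}=\kappa\xi_k+\Phi_2(\pi_k)\quad(q\ne2),\qquad\qquad \xi_k'=\frac{\xi_{k+1}-\Phi_2(\pi_k)}{\kappa}\quad(q=2).$$

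For small $\varepsilon$, Lemma 3.7 shows that this map sends $\Omega$ into itself. It is continuous, since the series converges uniformly. The Schauder-Tychonoff theorem gives a fixed point.

The fixed point is a sequence of iterates with $r_k\to0$ and $\eta_k\to0$, so its limit is $x^*$. If $q=1$ and some $r_k=0$, then $\eta_k=0$ and the algorithm stops at $x^*$.

Under the additional assumptions, $L_0=\{0\}$ and $L_1$ is a hyperplane of the null space of $A$ that does not contain $\delta$. So the set (5) has interior points in $X^0$. Since $|\kappa|<1$, the iteration maps this set into itself, and $r_k\to0$. ∎

We can now state the criterion.

**Theorem 3.9** *Assume (H1)–(H3).*

*(a) For almost every $w>0$, the reachable points are exactly the points of $X\setminus X^0$ that have a certificate.*

*(b) A point $x^*\in X\setminus X^0$ is reachable for some $w>0$ if and only if there are $\delta$ and $\lambda\ge0$ with*

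$$A\delta=0,\qquad C\delta>0,\qquad \delta_N>0,\qquad s(\delta)-C^T\lambda\in R(A^T).\tag{6}$$

**Proof** (a) By Theorems 3.6 and 3.8, it suffices to show that, for almost every $w$, a point with a certificate has a strict one.

Fix $N$, a nonempty set $I$ of objectives with complement $J$, and $w_I$. Suppose that $(\delta,\lambda)$ is a certificate in which $\lambda$ has support $I$. If $J$ is empty, it is strict. In general, (1) shows that $\delta$ maximizes $\sum_{j\in N}\log d_j$ subject to $Ad=0$, $C_Id=w_I$ and $d_N>0$. By strict concavity, $\delta_N$ depends only on $(N,I,w_I)$. Hence so does the convex set

$$T=\{t: C_Jd\ge t\text{ for some }d\text{ with }Ad=0,\ C_Id=w_I,\ d_N=\delta_N\}.$$

We have $w_J\in T$. If $w_J$ is interior to $T$, some such $d$ has $C_Jd>w_J$, and $(d,\lambda)$ is a strict certificate. The boundary of a convex set has measure zero. The exceptional sets of vectors $w$ are semialgebraic, hence measurable, and there are finitely many pairs $(N,I)$. Fubini's theorem completes the argument.

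(b) Every certificate satisfies (6). Conversely, given (6), take $w_i=C_i\delta$ if $\lambda_i>0$, and $w_i=C_i\delta/2$ otherwise. Then $(\delta,\lambda)$ is a strict certificate. ∎

For two objectives the criterion becomes explicit.

**Corollary 3.10** *Assume (H1)–(H3) and $p=2$.*

*(a) Suppose that $x^*\in X$ minimizes neither objective. For any units, it is reachable if and only if it lies in the relative interior of the optimal face of $\lambda^TCx$ for some $\lambda>0$.*

*(b) Suppose that $x^*$ is a nondegenerate vertex that is the unique minimizer of $C_1x$ and does not minimize $C_2x$. Let $\bar c_{1j}>0$ and $\bar c_{2j}$, $j\in N$, be the reduced costs, and put*

$$\mu=\frac1{n-m}\sum_{j\in N}\frac{\bar c_{2j}}{\bar c_{1j}}.$$

*If $\mu<w_2/w_1$, then $x^*$ is not reachable. If $\mu>w_2/w_1$, it is reachable, and from an open set of starting points when $n-m\ge3$. Thus it is reachable for some units if and only if $\mu>0$.*

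**Proof** By rescaling, we may take $w=e$.

(a) Necessity follows from Theorem 3.6 and (1). For sufficiency, note that $N\neq\emptyset$ by (H3). Maximize $\sum_{j\in N}\log s_j$ over the pairs $(\lambda,s)$ with

$$\lambda\ge0,\qquad e^T\lambda=q,\qquad s-C^T\lambda\in R(A^T),\qquad s_B=0,\qquad s_N\ge0.$$

This set is compact, because $s^Tx^0=\lambda^TC(x^0-x^*)$ for any $x^0\in X^0$. By strict complementarity in linear programming, it contains a pair with $s_N>0$. All its pairs have $\lambda>0$, since $x^*$ minimizes neither objective.

At a maximizer, put $\delta_N=e/s_N$, and let $\delta_B$ be the multiplier of $s_B=0$. The Lagrange conditions read $A\delta=0$ and $C\delta=\nu e$ for some scalar $\nu$. Then $\nu q=\lambda^TC\delta=s^T\delta=q$. So $(\delta,\lambda)$ is a strict certificate.

(b) Here $q=n-m$. A vector $d$ with $Ad=0$ is determined by an arbitrary $d_N$, and $C_id=\bar c_i^Td_N$. A certificate has $s_N=\lambda_1\bar c_1+\lambda_2\bar c_2$ with $\lambda_1>0$, so $C_1\delta=1$. Consider the concave function

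$$\phi(t)=\sum_{j\in N}\log((1-t)\bar c_{1j}+t\bar c_{2j})$$

on $[0,\lambda_2/q]$. We have

$$q(\mu-1)=\phi'(0)\ge\phi'(\lambda_2/q)=q(C_2\delta-C_1\delta)\ge0.$$

So there is no certificate if $\mu<1$. If $\mu>1$, then $\delta_N=e/(q\bar c_1)$ and $\lambda=(q,0)$ give a strict certificate. ∎

An unreachable efficient solution can still be approximated. The next result shows that this requires starting points that approach the boundary.

**Proposition 3.11** *Under (H1)–(H3), the limit $x^\infty(x^0)$ is continuous on $X^0$. It tends to $x^*$ when $x^0$ tends to a weakly efficient point $x^*$.*

**Proof** The function $\tau(x)=\max_{y\in X}\min_iC_i(x-y)$ is continuous, and it vanishes at weakly efficient points. Since $z^k\in D$, Lemma 3.4 gives

$$\|x^\infty(x^0)-x^k\|\le Mr_k\le M\tau(x^k).$$

Taking $k=0$ proves the second claim. For the first, Theorem 3.6 lets us choose $k$ with $\tau(x^k)$ as small as we wish. The $k$th iterate depends continuously on the starting point near $x^0$, so the same bound applies there. ∎

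## 4 Complexity

In this section,

$$X=\{x\in\mathbb R^{q+1}:e^Tx=1,\ x\ge0\},\qquad x^*=(0,\dots,0,1)^T,\qquad C=(G\ \ 0),$$

where the rational $p\times q$ matrix $G$ is the input. Identify $\delta$ with $\delta_N$. A certificate is then a pair $\delta>0$, $\lambda\ge0$ with $G\delta\ge w$, $G^T\lambda=e/\delta$ and $\lambda^T(G\delta-w)=0$.

In both reductions, $Gd>0$ has a solution, so (H3) holds. Also, some rows of $G$ are nonnegative and have a positive sum, so $x^*$ is efficient.

The first reduction encodes Boolean choices by complementarity, as in Chung [5].

**Theorem 4.1** *For $w=e$, deciding whether the efficient vertex $x^*$ is reachable is NP-hard.*

**Proof** Take a 3-SAT formula with $k$ variables and $h$ clauses, each involving three distinct variables. Let $\ell_j(t)$ be the sum of $t_i$ over the positive literals of clause $j$, and of $1-t_i$ over its negative literals. Put $K=10h$.

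Use coordinates $\delta_i,\delta_i'$ for $i=1,\dots,k+h$, and write $t_i=2-2\delta_i$. Consider

$$\delta_i+\delta_i'\ge2\quad(i\le k+h),\qquad t_i\le1\quad(i\le k),\qquad \ell_j(t)-Kt_{k+j}\ge\tfrac12\quad(j\le h).$$

Written in $(\delta,\delta')$, each inequality has a positive right-hand side. Dividing by it gives a row of $G$. The system is feasible, since $\delta_{k+j}$ may be taken large.

The coordinate $\delta_i'$ occurs in only one inequality. In a certificate, that inequality has multiplier $1/\delta_i'>0$, so it is active and $|t_i|<2$. Put $\chi(t)=2t/(4-t^2)$. Let $\nu_i,\mu_j\ge0$ be the multipliers of the other two groups. The remaining equations are

$$\chi(t_i)=\nu_i-\sum_j\mu_j\frac{\partial\ell_j}{\partial t_i}\quad(i\le k),\qquad \chi(t_{k+j})=K\mu_j\quad(j\le h).$$

A satisfying assignment $(t_1,\dots,t_k)\in\{0,1\}^k$ gives a strict certificate, with $t_{k+j}=\mu_j=0$ and $\nu_i=\chi(t_i)$. So $x^*$ is reachable by Theorem 3.8.

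Conversely, if $x^*$ is reachable, Theorem 3.6 gives a certificate. It has $t_{k+j}\ge0$, so $\ell_j(t)\ge1/2$. Since $\ell_j(t)<9$, we get $t_{k+j}\le9/K<1$ and $\mu_j\le6/K^2$. For $i\le k$, either $t_i=1$, or else $\nu_i=0$ and

$$|t_i|\le2|\chi(t_i)|\le12h/K^2<1/6.$$

Rounding $t_1,\dots,t_k$ to $\{0,1\}$ changes each $\ell_j$ by less than $1/2$. The rounded assignment therefore satisfies every clause. ∎

For free units we start from the following result.

**Proposition 4.2** *It is ∃ℝ-hard to decide whether a system of strict quadratic inequalities with integer coefficients has a positive solution.*

**Proof** Deciding whether planar points exist with prescribed nonzero orientations of all triples is ∃ℝ-complete (Mnëv [13], Shor [14]; see Matoušek [11]). The orientation conditions are strict, quadratic and invariant under translation.

**Theorem 4.3** *Deciding whether the efficient vertex $x^*$ is reachable for some units is ∃ℝ-complete.*

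**Proof** Membership follows from (6). For hardness, we transform a system as in Proposition 4.2 in three steps, each of polynomial size. All variables are positive.

*Step 1: linear and reciprocal inequalities.* Put $f(y)=y^2+y$. We use the identity $1/y-1/(y+1)=1/f(y)$, which plays a similar role in Abrahamsen et al. [1]. It shows that:

- $z>f(y)$ if and only if some $y'<y+1$ has $1/y>1/y'+1/z$;
- $z<f(y)$ if and only if some $y'>y+1$ has $1/y<1/y'+1/z$.

Every quadratic polynomial is a rational linear combination of $1$, the variables, and terms $f(\ell)$, where $\ell$ is a variable or a sum of two variables. In an inequality "polynomial $>0$", replace each term $f(\ell)$ by a new variable $z$, and introduce a new variable $y$. Impose $z<f(y)$ and $y<\ell$ if the coefficient of the term is positive. Impose $z>f(y)$ and $y>\ell$ if it is negative. Solvability is preserved, because $f$ is continuous, positive and increasing.

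Replace the constant $1$ by a new variable. We now have strict homogeneous linear inequalities, together with inequalities $\sum_j\sigma_j/y_j>0$ in three variables, where $\sigma=\pm(1,-1,-1)$.

*Step 2: private copies.* Replace each reciprocal inequality by

$$\sum_j\sigma_j/\tilde y_j\ge0,\qquad \sigma_j(\tilde y_j-y_j)>0\ \text{ for each }j,$$

using three new variables $\tilde y_j$. This preserves solvability. With $y$ now denoting all the variables, the system reads

$$y>0,\qquad Ey>0,\qquad S(e/y)\ge0.\tag{7}$$

The rows of $S$ are supported on disjoint triples of copies. Each copy occurs in just one row of $E$, with the same coefficient as in $S$. Hence $SE^T\ge0$.

Let the rows of $H$ be nonzero generators of the cone $\{s\ge0:Ss\ge0\}$. We take one coordinate vector for each variable that is not a copy, and at most four vectors for each triple.

*Step 3: the objectives.* Add variables $v_l,v_l'$ for each row of $E$. Define $G$ by

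$$G(y,v,v')=(Hy,\ v+v',\ Ey+v-v').$$

Any positive vector with $v$ large enough makes this positive. Condition (6) asks for $(y,v,v')>0$ and $\nu,\pi,\mu\ge0$ with

$$Ey+v-v'>0,\qquad e/y=H^T\nu+E^T\mu,\qquad e/v=\pi+\mu,\qquad e/v'=\pi-\mu.$$

A solution of (7) meets these conditions with $v=v'=\pi=e$, $\mu=0$ and a suitable $\nu$. Conversely, the conditions imply $v\le v'$, hence $Ey>0$. They also imply

$$S(e/y)=SH^T\nu+SE^T\mu\ge0.$$

So (6) is solvable exactly when (7) is, and Theorem 3.9(b) completes the proof. ∎

## 5 Examples

Consider the first two test problems of [12, section 4]. Both are put in standard form with slack variables $x_3,x_4,x_5$, and all variables are nonnegative.

$(P_1)$: minimize $z_c=-25x_1-20x_2$ and $z_d=-x_1-8x_2$, subject to $x_1+x_2\le50$, $2x_1+x_2\le80$ and $2x_1+5x_2\le220$.

$(P_2)$: minimize $z_c=-3x_1-x_2$ and $z_d=-x_1-4x_2$, subject to $-x_1+x_2\le2$, $x_1+x_2\le7$ and $x_1+2x_2\le10$.

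In each problem the efficient set consists of two edges. The data of Corollary 3.10(b) at its endpoints are as follows.

| Problem | $(x_1,x_2)$ | Minimizes | Its reduced costs | The other reduced costs | $\mu$ |
|---|---|---|---|---|---|
| $(P_1)$ | $(30,20)$ | $z_c$ | $(15,5)$ | $(15,-7)$ | $-1/5$ |
| $(P_1)$ | $(0,44)$ | $z_d$ | $(11/5,8/5)$ | $(-17,4)$ | $-115/44$ |
| $(P_2)$ | $(7,0)$ | $z_c$ | $(2,3)$ | $(-3,1)$ | $-7/12$ |
| $(P_2)$ | $(2,4)$ | $z_d$ | $(2/3,5/3)$ | $(-5/3,4/3)$ | $-17/20$ |

All four values of $\mu$ are negative. So no starting point and no units lead to any of these four efficient vertices. By Corollary 3.10(a), every other efficient solution of the two problems is reachable in all units.

Reachability is not determined by the efficient set. On the simplex in $\mathbb R^4$, take $w=e$, $C_1=(1,1,1,0)$ and $C_2=(\alpha,2,-1,0)$, with $\alpha\ge0$. The efficient set is always the edge $x_1=x_2=0$. Its endpoint $(0,0,0,1)$ has $\mu=(\alpha+1)/3$. This endpoint is unreachable for $\alpha<2$, and attracts an open set of starting points for $\alpha>2$.

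## 6 Concluding remarks

Under (H1)–(H3), the limits of min-max affine scaling are determined by certificates for almost all units, and by condition (6) for free units. The results concern exact arithmetic, unit steps and zero tolerance, and the hardness theorems need an unbounded number of objectives.

One case is not decided here. For fixed units in a set of measure zero, a point may have certificates but no strict one. An example is $\mu=w_2/w_1$ in Corollary 3.10(b).
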